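# A short proof of asymptotic normality for the bivariate kernel distribution estimator under association

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_n$, $n\ge1$, be strictly stationary and associated, with finite variance and a bounded marginal density. Azevedo and Oliveira gave conditions under which the kernel estimator of the distribution function of $(X_1,X_{k+1})$, centered at its mean, has asymptotically Gaussian finite dimensional distributions. We give a short self-contained proof of their theorem, with the limit covariance put in its correct, symmetric form. The proof uses no block decomposition, no coupling and no earlier central limit theorem: a first order Taylor expansion shows that the characteristic function almost solves the Gaussian differential equation. It requires only that $\sum_n\mathrm{Cov}^{1/3}(X_1,X_n)<\infty$, that the kernel be a distribution function and that the bandwidth tend to zero.

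## 1 Introduction

When the empirical process of a stationary sequence $X_n$, $n\ge1$, has a Gaussian limit, the limit covariance is typically a series built from the probabilities $\mathrm P(X_1\le x,X_{k+1}\le y)$. This leads to the problem of estimating these probabilities and describing the error. We consider it for sequences that are associated in the sense of Esary, Proschan, Walkup [8], meaning that

$$\mathrm{Cov}\big(f(X_1,\dots,X_n),\,g(X_1,\dots,X_n)\big)\ge0$$

for every $n$ and all coordinatewise nondecreasing $f,g$ for which the left side is defined.

Azevedo, Oliveira [1] studied a kernel estimator in this setting, and later treated $p$-dimensional marginals in [2]. The main result of [1], Theorem 5.1, is the asymptotic normality of the finite dimensional distributions. Its proof follows the scheme of Newman [13]. The sum is cut into blocks and a remainder is discarded. The blocks are coupled with independent ones through an inequality for characteristic functions, the Lindeberg theorem is applied, and the block length is then sent to infinity.

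The asymptotic normality of the unsmoothed estimator was obtained by Henriques, Oliveira [12]; see also Garg, Dewan [10]. One may therefore compare the two estimators in $L^2$ and quote Newman's theorem in a form that allows nonmonotone functions [14]. The blocks and the comparison with independent variables are then contained in the quoted theorem. Other general tools are the theorem of Neumann, Paparoditis [15] for weakly dependent arrays, proved by Gaussian replacement, and the recent argument of Fang, Li [9] for demimartingales, which uses overlapping blocks and the ergodic theorem.

A different method originates with Stein [17], and was developed for characteristic functions by Tikhomirov [18] and Bolthausen [5]. It was applied under association by Birkel [4] and Bulinski [6], who obtained convergence rates for exponentially decreasing covariances. Stein's method was also used by Bulinski, Suquet [7] for quasi-associated fields and by Goldstein, Wiroonsri [11] for bounded associated variables.

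The aim of this note is to show that a very small part of this method gives the whole of Theorem 5.1 in [1], under fewer assumptions. If $W$ is a linear combination of the normalized errors and $\phi$ is its characteristic function, we expand

$$f(x)=e^{itx}-it\phi(t)x$$

to the first order. Since $\mathrm Ef'(W)=0$, each of the three resulting terms is controlled by a covariance, and one elementary inequality bounds all three.

## 2 Definitions and assumptions

Fix a positive integer $k$ and put $Y_j=(X_j,X_{k+j})$. Inequalities and minima between vectors are taken coordinatewise. For $z,z'\in\mathbb R^2$ let

$$F(z)=\mathrm P(Y_1\le z),\qquad F_j(z,z')=\mathrm P(Y_1\le z,\,Y_j\le z').$$

Write $N=n-k$, where $n>k$. The estimator and its normalized error are given by

$$K_{n,j}(z)=\mathcal U\Big(\frac{z-Y_j}{h_n}\Big),\qquad \widehat F_n(z)=\frac1N\sum_{j=1}^NK_{n,j}(z),\qquad \alpha_n(z)=\sqrt N\big(\widehat F_n(z)-\mathrm E\widehat F_n(z)\big).$$

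We work under the following conditions.

**(B1)** The sequence $X_n$, $n\ge1$, is associated and strictly stationary, and $X_1$ has a density bounded by a constant $M$;

**(B2)** $\mathrm EX_1^2<\infty$ and $\sum_{n\ge1}\mathrm{Cov}^{1/3}(X_1,X_n)<\infty$;

**(B3)** $\mathcal U$ is a distribution function on $\mathbb R^2$, $h_n>0$ and $h_n\longrightarrow0$.

All three hold under the hypotheses of Theorem 5.1 in [1]. Indeed, **(B1)** is assumption (A1) there, and **(B3)** is part of the definition of the estimator. Condition **(B2)** follows from (A6), which is $\sum_{n\ge1}n\,\mathrm{Cov}^{1/3}(X_1,X_n)<\infty$. We do not use the other hypotheses of [1], namely the smoothness of $F$, $F_j$ and $\mathcal U$, the moment conditions on the kernel, and $nh_n^2\longrightarrow0$.

The limit covariance will be

$$\Gamma(z,z')=F(z\wedge z')-F(z)F(z')+\sum_{j=2}^\infty\Big(F_j(z,z')+F_j(z',z)-2F(z)F(z')\Big).\tag{1}$$

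Note that [1] writes $2F_j(z,z')$ in place of $F_j(z,z')+F_j(z',z)$. That expression need not be symmetric. For independent uniform variables on $[0,1]$, with $k=1$, $z=(\frac13,\frac23)$ and $z'=(\frac23,\frac13)$, only $j=2$ contributes to the series, and $F_2(z,z')=\frac2{27}$ while $F_2(z',z)=\frac4{27}$. Formula (1) is its symmetrization. The two matrices have the same quadratic form, which is what the proof in [1] identifies, and they coincide whenever the matrix in [1] is symmetric.

Section 3 bounds the covariances and finds their limit. Section 4 proves the asymptotic normality. The only result on convergence in distribution that we use is Lévy's continuity theorem in $\mathbb R^s$.

## 3 The behaviour of the covariances

We regard random variables as Borel functions of $(X_1,\dots,X_n)$. Following Newman [13, 14], for a complex valued $A$ and a real valued $A^*$ we write $A\ll A^*$ if

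$$|A(x')-A(x)|\le A^*(x')-A^*(x)\qquad\text{whenever }x\le x'\text{ in }\mathbb R^n.$$

In particular, $A^*$ is nondecreasing. Suppose $A\ll A^*$ and $B\ll B^*$. Directly from the definition,

$$aA+bB+c\ll|a|A^*+|b|B^*,\qquad f(A)\ll LA^*,\qquad AB\ll(\sup|B|)A^*+(\sup|A|)B^*.\tag{2}$$

Here $a,b,c$ are constants, $f$ is $L$-Lipschitz and, in the last rule, $A$ and $B$ are bounded.

The next inequality is due to Newman. As usual, $\mathrm{Cov}(A,B)=\mathrm E[AB]-\mathrm EA\,\mathrm EB$.

**Lemma 3.1** *Let $X_1,\dots,X_n$ be associated. If $A\ll A^*$ and $B\ll B^*$, where $A$ is real and all four variables are square integrable, then*

$$|\mathrm{Cov}(A,B)|\le\mathrm{Cov}(A^*,B^*).$$

**Proof :** Multiplying $B$ by a constant of modulus one and then taking its real part, we may assume that $B$ is real and $\mathrm{Cov}(A,B)\ge0$. The functions $A^*\pm A$ and $B^*\pm B$ are nondecreasing, so

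$$0\le\mathrm{Cov}(A^*+A,B^*-B)+\mathrm{Cov}(A^*-A,B^*+B)=2\,\mathrm{Cov}(A^*,B^*)-2\,\mathrm{Cov}(A,B).\qquad■$$

We deduce a bound that does not depend on the bandwidth. For indicators it is a form of the known cube root inequality (see Sadikova [16], Bagai, Prakasa Rao [3] and Yu [19]), and we include the usual smoothing proof.

**Lemma 3.2** *Assume* **(B1)**–**(B3)**. *There are numbers $\rho_m=\rho_{-m}$, with $\sum_{m\in\mathbb Z}\rho_m<\infty$, such that for all $n$, all $j,l\le N$ and all $z,z'\in\mathbb R^2$,*

$$\big|\mathrm{Cov}\big(K_{n,j}(z),K_{n,l}(z')\big)\big|\le\rho_{j-l}.$$

**Proof :** We have $K_{n,j}(z)=\int\mathbb I_{\{Y_j\le z-h_nu\}}\,d\mathcal U(u)$. By Fubini's theorem it is enough to bound the covariance of $I=\mathbb I_{\{Y_j\le a\}}$ and $J=\mathbb I_{\{Y_l\le a'\}}$, uniformly in $a,a'\in\mathbb R^2$.

For $\delta>0$ let $I_\delta=\big(1-\delta^{-1}\mathrm{dist}(Y_j,\{y:y\le a\})\big)^+$, and define $J_\delta$ likewise. Then $I_\delta\ll(X_j+X_{k+j})/\delta$. If $I_\delta\ne I$, some coordinate of $Y_j-a$ lies in $(0,\delta)$, so $\mathrm E|I-I_\delta|\le2M\delta$. The analogous statements hold for $J_\delta$. These variables take values in $[0,1]$, so replacing $I$ by $I_\delta$, and then $J$ by $J_\delta$, changes the covariance by at most $2M\delta$ each time. Lemma 3.1 gives

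$$|\mathrm{Cov}(I,J)|\le4M\delta+\frac{d_{j-l}}{\delta^2},\qquad d_{j-l}=\mathrm{Cov}(X_j+X_{k+j},\,X_l+X_{k+l}).$$

Take $\delta=d_{j-l}^{1/3}$, or let $\delta\downarrow0$ if $d_{j-l}=0$. This proves the bound with $\rho_m=(4M+1)d_m^{1/3}$. Finally, $d_m$ is the sum of the covariances of the sequence at lags $m$, $m$, $m-k$ and $m+k$. As the cube root is subadditive, **(B2)** implies $\sum_m\rho_m<\infty$. ■

Because this bound is uniform, the limit of the covariances can be taken term by term.

**Lemma 3.3** *Assume* **(B1)**–**(B3)**. *For all $z,z'\in\mathbb R^2$, the series in (1) converges absolutely and $\mathrm{Cov}(\alpha_n(z),\alpha_n(z'))\longrightarrow\Gamma(z,z')$.*

**Proof :** Almost surely both coordinates of $z-Y_j$ are nonzero, and then $K_{n,j}(z)\longrightarrow\mathbb I_{\{Y_j\le z\}}$. By bounded convergence, for each $j$,

$$C_{n,j}(z,z'):=\mathrm{Cov}\big(K_{n,1}(z),K_{n,j}(z')\big)\longrightarrow F_j(z,z')-F(z)F(z').$$

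Stationarity gives

$$\mathrm{Cov}(\alpha_n(z),\alpha_n(z'))=C_{n,1}(z,z')+\sum_{j=2}^N\Big(1-\frac{j-1}N\Big)\big(C_{n,j}(z,z')+C_{n,j}(z',z)\big).$$

The $j$-th term has modulus at most $2\rho_{j-1}$, so dominated convergence yields both claims. ■

## 4 Finite dimensional distributions

We can now state Theorem 5.1 of Azevedo, Oliveira [1], with the reduced assumptions and the covariance written as in (1).

**Theorem 4.1** *Assume* **(B1)**–**(B3)**. *For all $s\in\mathbb N$ and $z_1,\dots,z_s\in\mathbb R^2$, the law of $(\alpha_n(z_1),\dots,\alpha_n(z_s))$ converges weakly to the centered, possibly degenerate, Gaussian law with covariance matrix $\Sigma=[\Gamma(z_p,z_q)]_{p,q\le s}$.*

The normal approximation is contained in the following lemma. It is an inequality for a fixed sample size, so it does not matter that the summands change with $h_n$. The separation of the terms near a given index from the others is Stein's device [17].

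**Lemma 4.2** *Let $X_1,\dots,X_n$ be associated. Let $T_1,\dots,T_N$ be real centered functions of these variables, with $\sup|T_j|\le1$ and $T_j\ll T_j^*$. Suppose that the $T_j^*$ are bounded and $\mathrm{Cov}(T_j^*,T_l^*)\le\rho_{j-l}$, where $\Lambda=\sum_{m\in\mathbb Z}\rho_m<\infty$ and $\rho_m\ge0$. Put*

$$W=\frac1{\sqrt N}\sum_{j=1}^NT_j,\qquad v=\mathrm{Var}\,W,\qquad\tau_r=\sum_{|m|\ge r}\rho_m.$$

*Then, for every real $t$ and every integer $r\ge1$,*

$$\Big|\mathrm Ee^{itW}-e^{-vt^2/2}\Big|\le t^2\tau_r+2\Lambda|t|^3\frac r{\sqrt N}.$$

**Proof :** Let $\phi(t)=\mathrm Ee^{itW}$. Fix $t$ and set $f(x)=e^{itx}-it\phi(t)x$. Then

$$|f'|\le2|t|,\qquad|f''|\le t^2,\qquad\mathrm Ef'(W)=0,\qquad\mathrm E[Wf(W)]=-i\big(\phi'(t)+vt\phi(t)\big).$$

Fix $j$ and write $W=V+R$, where $V$ collects the terms $T_l/\sqrt N$ with $|l-j|<r$. Thus $|V|\le b:=2r/\sqrt N$. Let $W^*,V^*,R^*$ be the same sums formed with the $T_l^*$. These have nonnegative covariances, so

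$$\mathrm{Cov}(T_j^*,R^*)\le\frac{\tau_r}{\sqrt N},\qquad\mathrm{Cov}(T_j^*,W^*)\le\frac\Lambda{\sqrt N},\qquad\mathrm{Var}\,V^*\le\mathrm{Cov}(V^*,W^*)\le\frac{b\Lambda}{\sqrt N}.\tag{3}$$

Taylor's formula at $W$ gives $|f(W)-f(R)-Vf'(W)|\le t^2V^2/2$. Multiply by $T_j$ and take expectations, recalling that $T_j$, $f'(W)$ and $V$ are centered. Applying next Lemma 3.1 with the rules (2), and then (3), we obtain

$$\begin{aligned}
\big|\mathrm E[T_jf(W)]\big|&\le\big|\mathrm{Cov}(T_j,f(R))\big|+\big|\mathrm{Cov}(T_jV,f'(W))\big|+\frac{t^2}2\mathrm{Var}\,V\\
&\le2|t|\,\mathrm{Cov}(T_j^*,R^*)+t^2\,\mathrm{Cov}(bT_j^*+V^*,W^*)+\frac{t^2}2\mathrm{Var}\,V^*\\
&\le\frac1{\sqrt N}\Big(2|t|\tau_r+\frac52\,b\Lambda t^2\Big).
\end{aligned}$$

Summing over $j$ and dividing by $\sqrt N$ shows that, for every $t$,

$$|\phi'(t)+vt\phi(t)|\le2|t|\tau_r+\frac52\,b\Lambda t^2.\tag{4}$$

Since $\phi(0)=1$,

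$$\phi(t)-e^{-vt^2/2}=\int_0^te^{-v(t^2-u^2)/2}\big(\phi'(u)+vu\phi(u)\big)\,du.$$

The exponential in the integral is at most one. By (4), the integral has modulus at most $t^2\tau_r+b\Lambda|t|^3$, which is the required bound. ■

**Proof (of Theorem 4.1) :** Let $c\in\mathbb R^s$ satisfy $\sum_q|c_q|=1$, and put

$$T_j=\sum_{q=1}^sc_q\big(K_{n,j}(z_q)-\mathrm EK_{n,j}(z_q)\big),\qquad T_j^*=-\sum_{q=1}^s|c_q|K_{n,j}(z_q).$$

Each $K_{n,j}(z_q)$ is a nonincreasing function of the sample with values in $[0,1]$. Hence $\sup|T_j|\le1$ and $T_j\ll T_j^*$. By Lemma 3.2, $\mathrm{Cov}(T_j^*,T_l^*)\le\rho_{j-l}$, with $\rho$ summable and independent of $n$. Moreover $W=\sum_qc_q\alpha_n(z_q)$. By Lemma 3.3, $\Sigma$ is a limit of covariance matrices and $\mathrm{Var}\,W\longrightarrow c^\top\Sigma c$.

Apply Lemma 4.2 with $r=\lceil N^{1/4}\rceil$, so that $\tau_r\longrightarrow0$ and $r/\sqrt N\longrightarrow0$. For every real $t$,

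$$\mathrm E\exp\Big(it\sum_{q=1}^sc_q\alpha_n(z_q)\Big)\longrightarrow\exp\Big(-\frac{t^2}2\,c^\top\Sigma c\Big).$$

Every vector of $\mathbb R^s$ has the form $tc$, so Lévy's continuity theorem completes the proof. ■
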